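# A SHORT PROOF OF MUSSMANN'S THEOREM ON SUFFICIENCY AND JENSEN'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mussmann (1988, *Ann. Inst. Statist. Math.*, **40**, 715–726) derived criteria for sufficiency from a theorem on equality in Jensen's inequality. It concerns an integrable vector $X$ with values in $[0,\infty)^k\setminus\{0\}$ and a function which is either the maximum or the perspective of a continuous convex function that is strictly convex across certain hyperplanes. If the conditional Jensen inequality is a finite equality for sufficiently many rescalings of $X$, then $X$ is a positive multiple of its conditional expectation almost everywhere on the set where the latter has positive last coordinate. We prove the whole theorem from one chain of two inequalities and an elementary separation argument.

*Key words and phrases:* Sufficiency, conditional expectation, equality in Jensen's inequality, perspective function, $f$-divergence.

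## 1. Introduction

Consider probability measures $P_1,\dots,P_k$, $k\ge2$, on $(\Omega,\mathscr A)$, with densities $p_1,\dots,p_k$ relative to their arithmetic mean $\mu$. Several criteria for the sufficiency of a sub-$\sigma$-algebra $\mathscr S$ require that integrals

$$\int g(a_1p_1,\dots,a_kp_k)\,d\mu$$

keep their values when the measures are restricted to $\mathscr S$. In Morse and Sacksteder (1966), $g$ is the maximum. In Csiszár (1963, 1967), $k=2$ and the integral is an $f$-divergence. Mussmann (1988, Theorem 2.1) obtained both criteria, and extensions of them, from one theorem on conditional expectations.

His proof starts from results of Rubin and Wesler (1958) and Pfanzagl (1974) on means in convex sets. It splits a regular conditional distribution along a partition into convex sets, treats the common boundaries of these sets separately, and ends with an induction on $k$. We know of no other proof of the full theorem. For two measures there are later approaches to $f$-divergences, through integral representations of convex functions of one variable (Liese (2012)) and through Bregman divergences (Sayer and Williamson (2026)). Equality in the conditional Jensen inequality for general convex functions is studied by Kozek and Suchanecki (1980).

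The proof below has two steps. Put $Y=E(X|\mathscr S)$. First, equality in Jensen's inequality makes $g$ additive on the pair $X+Y,\ Y$ where $Y_k>0$ (Proposition 2.1). Second, under Mussmann's hypotheses, additivity for all the prescribed rescalings makes these two vectors proportional (Lemma 2.1). No conditional distributions, measurable selections, partitions or induction are needed. The only result taken from convex analysis is that a convex function with closed epigraph and values in $(-\infty,\infty]$ is the supremum of its affine minorants (Rockafellar (1970), Theorem 12.1).

The ingredients have familiar sources. Countably many affine minorants give the textbook proof of the conditional Jensen inequality. Testing a point between $X$ and $Y$ is the usual midpoint argument for minimizers of a convex functional; compare Hu and Wang (2026, Proposition 1) on the convexity of the Jensen gap at fixed mean. Separating two rays by rescaling the coordinates is the idea of Mussmann's Lemma 2.2. Our contribution is to combine them so that the rest of his argument can be dropped.

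Put $K=[0,\infty)^k$ and $x'=(x_1,\dots,x_{k-1})$. Products of vectors are coordinatewise, so that $ax=(a_1x_1,\dots,a_kx_k)$. The functions of interest on $K$ are

$$g(x)=\max\{x_1,\dots,x_k\} \tag{1.1}$$

and, for a continuous convex $f\colon[0,\infty)^{k-1}\to(-\infty,\infty]$, the perspective

$$g(x)=\begin{cases}x_kf(x'/x_k),&x_k>0,\\ \lim_{s\downarrow0}sf(x'/s),&x_k=0,\ x\ne0,\\ 0,&x=0.\end{cases} \tag{1.2}$$

**LEMMA 1.1.** *In both cases $g$ is a well defined Borel function from $K$ to $(-\infty,\infty]$, and there are linear forms $\ell_1,\ell_2,\dots$ such that*

$$g(x)\ge\sup_n\ell_n(x)\quad\text{for all }x\in K,\quad\text{with equality if }x_k>0. \tag{1.3}$$

PROOF. For (1.1), take the coordinates. For (1.2), write $f$ as the supremum of its affine minorants $\alpha$. Countably many of them, say $\alpha_n(u)=\langle c_n,u\rangle+d_n$, suffice, by Lindelöf's theorem applied to the open sets $\{(u,r):r<\alpha(u)\}$. With $\ell_n(x)=\langle c_n,x'\rangle+d_nx_k$ we get

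$$sf(x'/s)=\sup_n\ell_n(x',s),\qquad s>0.$$

This is convex in $s$, so it has a limit as $s\downarrow0$, and the limit is at least $\sup_n\ell_n(x',0)$. Hence (1.3) holds. Off the origin, $g$ is the pointwise limit of the continuous functions $x\mapsto g(x',x_k+1/m)$, so it is Borel. ∎

## 2. Equality in Jensen's inequality and criteria for sufficiency

Fix a probability space $(\Omega,\mathscr A,P)$, a sub-$\sigma$-algebra $\mathscr S$, and an integrable random vector $X$ with values in $K$. Let $Y$ be a $K$-valued version of $E(X|\mathscr S)$. Under (1.3), $g(X)$ has the integrable minorant $\ell_1(X)$, so $E(g(X)|\mathscr S)$ exists with values in $(-\infty,\infty]$.

**PROPOSITION 2.1.** *Let $g\colon K\to(-\infty,\infty]$ be any Borel function satisfying* (1.3). *If $g(Y)=E(g(X)|\mathscr S)<\infty$ a.e., then*

$$g(X+2Y)=g(X+Y)+g(Y)\qquad\text{a.e. on }\{Y_k>0\}.$$

PROOF. By hypothesis, $g(X)$ and $g(Y)$ are finite a.e. If $x,y\in K$ and $y_k>0$, then $g(x+y)=\sup_n\ell_n(x+y)\le g(x)+g(y)$. So on $A=\{Y_k>0\}\in\mathscr S$,

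$$g(X+2Y)\le g(X+Y)+g(Y)\le g(X)+2g(Y). \tag{2.1}$$

Let $\Delta\ge0$ be the difference of the two outer terms on $A$, and put $\Delta=0$ off $A$. Since $g(X+2Y)\ge\ell_n(X)+2\ell_n(Y)$, the hypothesis gives

$$E(\Delta|\mathscr S)\le3\,\bigl(g(Y)-\ell_n(Y)\bigr)1_A\qquad\text{a.e., for every }n.$$

By (1.3), the infimum over $n$ of the right side is $0$. Thus $\Delta=0$ a.e., and both inequalities in (2.1) are equalities a.e. on $A$. ∎

We use $X+Y$ rather than $X$ because its last coordinate is positive on $A$. The next lemma therefore does not have to deal with the face $x_k=0$.

Call a subset of $(0,\infty)^k$ *ray-dense* if the positive multiples of its elements are dense in $(0,\infty)^k$. For a set $D\subset(0,\infty)^k$ of weights, consider the following two conditions.

**(I)** $g$ is given by (1.1), and $D$ is ray-dense.

**(II)** $g$ is given by (1.2), and there is a set $H\subset(0,\infty)^{k-1}$ such that $\{(ha',a_k):h\in H,\ a\in D\}$ is ray-dense and

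$$f(tu+(1-t)v)<tf(u)+(1-t)f(v) \tag{2.2}$$

whenever $0<t<1$, $u,v\in[0,\infty)^{k-1}$, and $\langle h,v\rangle<1<\langle h,u\rangle$ for some $h\in H$.

**LEMMA 2.1.** *Assume* (I) *or* (II). *Let $x,y\in K$ with $x_k,y_k>0$. If $g(ax+ay)=g(ax)+g(ay)$ for all $a\in D$, then $x/x_k=y/y_k$.*

PROOF. Suppose that $u=x'/x_k$ and $v=y'/y_k$ differ. By symmetry we may assume $u_i>v_i$ for some $i<k$. The set

$$U=\{b\in(0,\infty)^k:\ \langle b',v\rangle<b_k<b_iu_i\}$$

is open and invariant under multiplication by positive numbers. It is not empty: take $b_i=1$, $b_k=(u_i+v_i)/2$, and the other coordinates small. Hence $U$ meets every ray-dense set.

Under (I), choose $a\in D\cap U$. Then $a_jy_j<a_ky_k\le g(ay)$ for $j<k$, and $a_kx_k<a_ix_i\le g(ax)$. So every coordinate of $ax+ay$ is smaller than $g(ax)+g(ay)$, a contradiction.

Under (II), choose $h\in H$ and $a\in D$ with $(ha',a_k)\in U$. Then

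$$\langle h,a'v/a_k\rangle<1<\langle h,a'u/a_k\rangle.$$

Apply (2.2) to $a'u/a_k$ and $a'v/a_k$ with $t=x_k/(x_k+y_k)$, and multiply by $a_k(x_k+y_k)$. The result is $g(ax+ay)<g(ax)+g(ay)$, again a contradiction. ∎

**THEOREM 2.1** (Mussmann). *Assume* (I) *or* (II), *and suppose that for every $a\in D$*

$$g(aY)=E(g(aX)|\mathscr S)<\infty\qquad\text{a.e.} \tag{2.3}$$

*Then $Y_kX=X_kY$ a.e. If moreover $X\ne0$ a.e., then:*

(a) *the sets $\{X_k>0\}$ and $\{Y_k>0\}$ differ by a null set;*

(b) *$(X/X_k)1_{\{X_k>0\}}=(Y/Y_k)1_{\{Y_k>0\}}$ a.e.;*

(c) *$X1_{\{X_k>0\}}=Y1_{\{Y_k>0\}}$ a.e., provided that $\sum_iX_i=1$ a.e.*

PROOF. Conditions (I) and (II) persist when $D$ is replaced by a countable dense subset, so let $D$ be countable. Each function $x\mapsto g(ax)$ satisfies (1.3), with the forms $x\mapsto\ell_n(ax)$. By Proposition 2.1, at almost every point of $\{Y_k>0\}$ the vectors $x=X+Y$ and $y=Y$ satisfy the hypothesis of Lemma 2.1. There $X+Y$, and hence $X$, is a multiple of $Y$:

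$$X=(X_k/Y_k)\,Y\qquad\text{a.e. on }\{Y_k>0\}. \tag{2.4}$$

On $\{Y_k=0\}$ we have $X_k=0$ a.e., because the integral of $X_k$ over this set vanishes. This proves $Y_kX=X_kY$ a.e.

If $X\ne0$, the factor in (2.4) is positive, which gives (a). Dividing (2.4) by $X_k$ gives (b). In (c) we also have $\sum_iY_i=1$ a.e., so summing the coordinates in (2.4) shows that the factor is $1$. ∎

*Remarks.* (i) Theorem 2.1 covers both alternatives of Mussmann's theorem. In (II), our $H$ and $D$ are his $D_1$ and $D_2$, and (2.2) is the contrapositive of the premise of his Lemma 1.2(b). He takes the weights, or the vectors $(ha',a_k)$, to be dense in a set $M$ meeting every ray. They are then ray-dense, even if $M$ meets only the rays in $(0,\infty)^k$. (His definition of $M$ allows the multiplier $t=0$. It has to be read with $t>0$, since otherwise every set containing the origin would qualify.)

(ii) Mussmann assumes $X\neq0$ in case (II). In case (I) he leaves it unstated, but uses it through his Lemma 2.2. It cannot be omitted from (a) and (b): take $\mathscr S$ trivial and $X=1_B(1,\dots,1)$ with $0<P(B)<1$.

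We finish by recovering the criteria for sufficiency. These are stated in terms of integrals, so we first pass from integrals to (2.3).

**LEMMA 2.2.** *Assume* (I) *or* (II), *and let $a\in D$. If $Eg(aY)=Eg(aX)<\infty$, then* (2.3) *holds for this $a$.*

PROOF. It is enough to show that $g=\sup_n\ell_n$ on all of $K$. For then $g(aY)\le E(g(aX)|\mathscr S)$ a.e., and the two sides have the same finite integral.

Only case (II) with $x=(x',0)\ne0$ needs an argument. Applying (2.2) to a large and a small multiple of $x'$ shows that $f(x')<\infty$. Since $(x',s)=(1-s)x+s(x',1)$, we obtain from (1.3)

$$g(x',s)\le(1-s)\sup_n\ell_n(x)+sf(x'),\qquad0<s<1.$$

Letting $s\downarrow0$ gives $g(x)\le\sup_n\ell_n(x)$. ∎

Take $P=\mu$, $p=(p_1,\dots,p_k)$ and $q=E(p|\mathscr S)$. By the criterion of Halmos and Savage (1949), $\mathscr S$ is sufficient for $\{P_1,\dots,P_k\}$ exactly when $p=q$ $\mu$-a.e. For a permutation $\phi$ of $\{1,\dots,k\}$, write $p_\phi=(p_{\phi(1)},\dots,p_{\phi(k)})$. Note that $g$ is positively homogeneous and that the coordinates of $p_\phi/k$ add up to $1$ a.e.

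**COROLLARY 2.1.** *For a ray-dense set $D$, sufficiency of $\mathscr S$ is equivalent to*

$$\int\max_ia_ip_i\,d\mu=\int\max_ia_iq_i\,d\mu\qquad\text{for all }a\in D.$$

PROOF. If $p=q$ a.e., the integrals agree. Conversely, permuting the coordinates preserves both the maximum and ray-density. So Lemma 2.2 and Theorem 2.1(c) apply to each $X=p_\phi/k$, with the weights permuted accordingly. They give $p_{\phi(k)}=q_{\phi(k)}$ a.e. for every $\phi$. ∎

This is Mussmann's Corollary 2.4. With all weights admitted, it is due to Morse and Sacksteder (1966).

**COROLLARY 2.2.** *Assume* (II), *and let $\phi_2,\dots,\phi_k$ be permutations with $\phi_i(k)=i$. If*

$$\int g(ap_{\phi_i})\,d\mu=\int g(aq_{\phi_i})\,d\mu<\infty\qquad\text{for all }a\in D\text{ and }2\le i\le k,$$

*then $\mathscr S$ is sufficient.*

PROOF. Lemma 2.2 and Theorem 2.1(c), with $X=p_{\phi_i}/k$, give $p_i=q_i$ a.e. for $i\ge2$. The first coordinates agree as well, because $\sum_ip_i=\sum_iq_i=k$ a.e. ∎

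This is Mussmann's Corollary 2.5. For strictly convex $f$ one may take $H=(0,\infty)^{k-1}$ and $D=\{(1,\dots,1)\}$, which gives his Corollary 2.6 and, for $k=2$, Csiszár's criterion. The choice $f(u)=|\langle h,u\rangle-1|$, with $H=\{h\}$ and $D$ ray-dense, gives the nontrivial implication of his Corollary 2.7.
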